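# Clustering the sum of a multilayer graph with missing nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilayer graph is often reduced to the sum of its adjacency matrices, although this erases the communities when assortative and disassortative layers cancel. When nodes are absent from some layers, the zeros that replace them have been treated as a further source of error. We ask what can be recovered from the zero-filled sum alone, and show that missing nodes restore part of the signal that summation removes. For two communities and many sparse layers, the answer depends on two numbers. The first, $a$, measures the mean contrast of the layers. The second, $b$, measures the spread of the contrasts and vanishes when no node is missing. Weak recovery is possible if $|a|+b^2>1$ and impossible if $|a|+b^2<1$. The optimal misclustering rate is $\exp(-(1+o(1))\Gamma/2)$, where $\Gamma=b^2+a^2/(1+b^2)$. Both limits are attained in polynomial time.

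## 1 Introduction

Network data often come in layers, because the same agents are linked by several kinds of ties or are observed over many periods. A basic task is to find communities common to all the layers. The simplest approach is to add up the adjacency matrices and cluster the result. Sometimes there is no alternative, since only the total interaction counts were stored.

Summation has a known weakness. Suppose that half of the layers favour edges within two communities, and the other half favour edges between them by the same amount. Then the law of the sum does not depend on the communities.

Braun, Tyagi and Biernacki (2021) introduced a model in which each node is recorded in each layer with probability $\rho$. They analysed spectral clustering on the sum, with unrecorded entries set to zero. In their bound, missing nodes only add an error term.

We ask how much this zero-filled sum reveals to *any* method. In the example above, let the edge probabilities be $p(1\pm\theta)$ and let there be $n$ nodes. When the layers are numerous, the sum allows weak recovery above, and not below, the threshold
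$$\rho(1-\rho)\,np\,\theta^2=1 .$$
The sum is thus useless when the data are complete, and most informative when half of the nodes are missing from each layer.

### 1.1 Related work

**Clustering the sum of the layers.** For complete layers, Bhattacharyya and Chatterjee (2018) and Paul and Chen (2020) proved consistency, and Taylor et al. (2016) located the spectral threshold. The closest result to ours is Theorem 2 of Braun et al. (2021), which allows missing nodes. All these guarantees require the average connectivity matrix to separate the communities. Known remedies for cancellation, such as summing squared adjacency matrices (Lei and Lin, 2023), need the individual layers.

**Fundamental limits.** Thresholds for complete, separately observed layers were obtained by Ma and Nandy (2023) and Gong, Huang and Li (2026), among others. Lei, Zhang and Zhu (2024) treated layers of unknown sign. Even (2026) studied Gaussian mixtures with independently missing entries. We know of no earlier lower bound specific to the zero-filled sum, and no earlier guarantee for it when the layers cancel.

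**Techniques.** Our leave-one-out refinement follows Gao et al. (2017). Its discriminant rule is analogous to the one for anisotropic Gaussian mixtures (Chen and Zhang, 2024). Our first lower bound uses a truncated second moment, as in Banks et al. (2016) and Perry et al. (2018). The new difficulty is that the hidden masks make the entries of the sum dependent, while revealing the masks would give away too much. We instead reveal a denser multigraph that is independent of the communities.

### 1.2 Contributions

- Section 3 determines the weak recovery threshold of the zero-filled sum (Theorem 1).
- Section 4.1 gives an estimator that is consistent even when the layers cancel exactly (Proposition 1).
- Section 4.2 refines it and proves that the resulting error exponent is optimal (Theorem 2).

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product and $\mathbf 1$ for the all-ones vector. For $y\in\{\pm1\}^n$, let $P_y=I-yy^T/n$. A subscript $-i$ removes node $i$, and $\operatorname{sign}(0)=1$. The positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$.

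## 2 Problem setup

### 2.1 Multilayer stochastic block model

The labels $x\in\{\pm1\}^n$ are uniform. Given $x$, the symmetric adjacency matrices have zero diagonal and independent entries
$$A^{(l)}_{ij}\sim\mathcal B\big(p(1+\theta_lx_ix_j)\big),\qquad i<j,\quad l\le L,$$
where $\mathcal B$ is the Bernoulli law and $p\le 1/2$. The *contrasts* $\theta_l\in[-1,1]$ have mean $\bar\theta$ and variance $v^2=L^{-1}\sum_l(\theta_l-\bar\theta)^2$.

The misclustering rate is $r(\hat x,x)=\frac12(1-|\langle\hat x,x\rangle|/n)$. Weak recovery means $r\le\frac12-c$ w.h.p., and exact recovery means $r=0$ w.h.p.

### 2.2 Missing nodes

Node $i$ is recorded in layer $l$ if $w_{il}=1$. The mask $W=(w_{il})$ is independent of the labels and layers and has independent $\mathcal B(\rho)$ entries, with $\rho\in(0,1)$ fixed. We observe only
$$S_{ij}=\sum_l w_{il}w_{jl}A^{(l)}_{ij}.$$
An *estimator* is a possibly randomized function of $S$ and the model parameters. Put $\ell=\min(n,L)$ and
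$$\sigma^2=\rho^2Lp,\qquad a=\rho\,\bar\theta\sqrt{npL},\qquad b=v\sqrt{\rho(1-\rho)np}.$$
We use two assumptions.

- **(H1)** $np\ge1$, $L\ge(\log n)^6$, and $\max_l|\theta_l-\bar\theta|\le Cv$.
- **(H2)** $np=o(\ell)$; that is, $p\to0$ and $L/(np)\to\infty$.

### 2.3 Structure of the sum

Write $w_{il}=\rho(1+\kappa\xi_{il})$ with $\kappa=\sqrt{(1-\rho)/\rho}$. The matrix $\Xi=(\xi_{il})$ has bounded, centred entries of variance one, and we denote its rows by $\xi_i$.

Write also $\theta_l=\bar\theta+v\sqrt L\,t_l$. Here $t\perp\mathbf 1$ is a unit vector with $\|t\|_\infty\le C/\sqrt L$; if $v=0$, take any such vector. Define
$$g_i=\frac{\langle\mathbf 1,\xi_i\rangle}{\sqrt L},\qquad h_i=\langle t,\xi_i\rangle,\qquad R^0_{ij}=\frac{\langle\xi_i,\xi_j\rangle}{\sqrt L},\qquad R_{ij}=\sum_lt_l\xi_{il}\xi_{jl},$$
with $R_{ii}=R^0_{ii}=0$. For $i\ne j$, let $N_{ij}$ be the number of layers that record both nodes, and let $\bar N_{ij}=N_{ij}/(\rho^2L)$. Expanding $w_{il}w_{jl}$ gives
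$$\bar N_{ij}=1+\kappa L^{-1/2}(g_i+g_j+\kappa R^0_{ij}),\tag{2.1}$$
$$\mathbb E[S_{ij}\mid x,W]=\sigma^2\bar N_{ij}+\frac{\sigma}{\sqrt n}\,x_ix_j\big(a\bar N_{ij}+b(h_i+h_j+\kappa R_{ij})\big).\tag{2.2}$$

The variable $h_i$ measures whether node $i$ happens to be recorded in unusually assortative layers. The layers may cancel on average, but they do not cancel for an individual node. With $u=x\odot h$, this produces the rank-two signal
$$M=\frac1nV\Lambda V^T,\qquad V=[x\ \ u],\qquad \Lambda=\begin{pmatrix}a&b\\ b&0\end{pmatrix}.$$

## 3 Weak recovery: spectral clustering on the centred sum

To remove the degree fluctuations $g_i+g_j$, define
$$Y_0=\frac{S-\sigma^2(\mathbf 1\mathbf 1^T-I)}{\sigma\sqrt n},\qquad Y=P_{\mathbf 1}Y_0P_{\mathbf 1}.$$
Let $\mu=\|\Lambda\|$. It is the largest root of $\mu^2=|a|\mu+b^2$, so $\mu>1$ exactly when $|a|+b^2>1$.

**Theorem 1.** *Assume (H1) and (H2), and suppose that $a$ and $b$ have finite limits.*

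*(i) If $\lim(|a|+b^2)>1$, a unit eigenvector $\hat z$ for the largest eigenvalue of $\operatorname{sign}(a)Y$ satisfies*
$$\frac{\langle\hat z,x\rangle^2}{n}-\frac{\mu^2-1}{\mu^2+b^2}\to0\quad\text{in probability},$$
*and a randomized rounding of $\hat z$ achieves weak recovery.*

*(ii) If $\lim(|a|+b^2)<1$, then $r(\hat x,x)\to1/2$ in probability for every estimator.*

All proofs are in the supplementary material.

**Remark 1.** In the example of the introduction, $a=0$ and $b^2=\rho(1-\rho)np\theta^2$. If edges rather than nodes were missing independently, the sum would remain independent of $x$. The effect is therefore specific to missing nodes.

**Remark 2.** When $v$ is bounded away from zero, $np\asymp b^2$. In that case (H2) follows from the other assumptions of Theorem 1, and likewise in Theorem 2.

## 4 Consistent recovery

### 4.1 An initial partition

One eigenvector is not enough. When $a=0$, the squared overlap in Theorem 1 stays below $1/2$ however large $b$ is. We use instead the identity $P_xMP_x=0$.

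> **Algorithm 1** (smallest residual)
>
> **Input:** $S$ and $\sigma$.
> 1. Compute the plane $\mathcal V$ spanned by eigenvectors of $Y$ for its two largest eigenvalues in absolute value.
> 2. List the $O(n)$ vectors $y=\operatorname{sign}(z)$, $z\in\mathcal V$.
>
> **Output:** a listed $y$ that minimizes $\|P_yYP_y\|$.

**Proposition 1.** *Assume (H1), and put $\omega=\sqrt{np/\ell}+(|a|+b)\sqrt{\log n/\ell}$. With probability $1-O(n^{-3})$, the misclustering rate $r$ of Algorithm 1 satisfies*
$$|a|\,r+b\sqrt r\le C(1+\omega).$$

The algorithm is thus consistent whenever $|a|+b\gg1+\sqrt{np/L}$, including for dense layers. When $\bar\theta=0$, the bound reads
$$r\le C\Big(\frac1{npv^2}+\frac1{Lv^2}+\frac{\log n}{\ell}\Big).$$

### 4.2 Refinement by a discriminant rule

Informally, row $i$ of $Y$ is proportional to $x_i(ax+bu)+b\,u_i\,x$, plus isotropic noise. Since $u_i$ is unknown, the second term acts as extra noise in the direction of $x$. Fisher's discriminant direction for this problem, and its signal-to-noise ratio, are
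$$f=\alpha x+bu\quad\text{with }\alpha=\frac a{1+b^2},\qquad\qquad \Gamma=b^2+\frac{a^2}{1+b^2}.$$

> **Algorithm 2** (discriminant refinement)
>
> **Input:** $S$ and the three numbers $\sigma,a,b$.
>
> Run Algorithm 1 on $S$ to get $y^0$. Then, for each node $i$:
> 1. Delete row and column $i$ to get $S^{(i)}$. Form the corresponding matrix $Y^{(i)}$ and run Algorithm 1 to get $y$.
> 2. Clip the entries of $y\odot(Y^{(i)}y)-a\mathbf 1$ to $[-b\Gamma^{1/4},b\Gamma^{1/4}]$, then subtract their mean. Call the result $z$.
> 3. Set $\hat f=P_{\mathbf 1}\big(y\odot(\alpha\mathbf 1+z)\big)$ and $\bar s=S^{(i)}\mathbf 1/(n-1)$.
> 4. Set $\psi_i=(\sigma\sqrt n)^{-1}\sum_{j\ne i}(S_{ij}-\bar s_j)\hat f_j$.
>
> **Output:** $\hat x_i=\operatorname{sign}\big(\psi_i\langle y,y^0_{-i}\rangle\big)$ for each $i$.

Both algorithms run in polynomial time.

**Theorem 2.** *Assume (H1), (H2), $\Gamma\to\infty$ and $\Gamma=O(\log n)$. Fix $\epsilon>0$.*

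*(i) Algorithm 2 satisfies*
$$\mathbb E\,r(\hat x,x)\le e^{-(1-o(1))\Gamma/2}+O(n^{-3}).$$
*In particular, it achieves exact recovery if $\Gamma\ge(2+\epsilon)\log n$.*

*(ii) If $\Gamma\le(2-\epsilon)\log n$, every estimator satisfies*
$$\mathbb E\,r(\hat x,x)\ge e^{-(1+o(1))\Gamma/2}.$$
*In particular, it misclassifies at least $n^{\epsilon/2-o(1)}$ nodes on average.*

**Remark 3.** A positive $b$ always helps weak recovery, but it improves the exponent only when $a^2<1+b^2$. At $b^2=|a|-1$ we have $\Gamma=2|a|-1$, against $\Gamma=a^2$ for identical layers with the same mean contrast. Under missing nodes, a mild spread of contrasts can thus reduce the exponent to the order of its square root.

## 5 Future work

Our sharp results concern two symmetric communities, a common layer density and $L\gg np$. When $L\ll np$, we expect that the masks can be estimated from $S$ and that the thresholds change, but we have not proved this. Other natural extensions are more communities, unequal layer densities, and $\rho$ tending to $0$ or $1$.

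# Supplementary Material

Appendices A, B and C prove Theorem 1, Proposition 1 and Theorem 2. They rely on five lemmas collected in Appendix D.

## A Proof of Theorem 1

### A.1 Above the threshold

We treat $a\ge0$; for $a<0$, apply the same argument to $-Y$. Let $F_n(s)$ be the largest eigenvalue of $Y+sxx^T/n$, and let $\mu_s$ be the largest eigenvalue of $\Lambda$ with $a$ replaced by $a+s$. Condition on $(x,W)$ as in Lemma 1.

By Lemma 2, $Y+sxx^T/n$ is within $o(1)$ of $P_{\mathbf 1}(M+sxx^T/n+H)P_{\mathbf 1}$. By Lemma 3, we may replace $H$ by a Gaussian matrix with the same variances. These are $(1+o(1))/n$ uniformly off the diagonal, by (2.2) and $p\to0$. Rescaling the entries therefore couples this matrix to a GOE matrix within $o(1)$ in norm.

The compression of a GOE matrix to $\mathbf 1^\perp$ is again GOE. The nonzero eigenvalues of the deterministic part are determined, up to $o(1)$, by Lemma 1(iii). Hence Lemma 3 gives $F_n(s)-\mu_s-1/\mu_s\to0$ in probability for each fixed $s$ near $0$.

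We now differentiate in $s$, as in Bandeira et al. (2024). The function $F_n$ is convex, and $\langle\hat z,x\rangle^2/n$ is a subgradient at $0$. It therefore has the same limit as
$$\frac{d}{ds}\Big(\mu_s+\frac1{\mu_s}\Big)\Big|_{s=0}=(1-\mu^{-2})\frac{\mu^2}{\mu^2+b^2}.$$

To round, draw independent signs $\hat x_i$ whose means are $\sqrt n\hat z_i/C_1$ clipped to $[-1,1]$. Clipping changes this vector by at most $n/C_1^2$ in $\ell^1$ norm. If $|\langle\hat z,x\rangle|\ge c\sqrt n$ and $C_1=2/c$, then $|\langle\hat x,x\rangle|\ge c^2n/5$ w.h.p.

### A.2 Below the threshold

**The marked model.** Put $q=\sqrt{np/\ell}$ and $d=np/q$, so that $q\to0$ and $(\log n)^3\le d=o(\ell)$. Let
$$X_{ij}=a+b(h_i+h_j+\kappa R_{ij})/\bar N_{ij},$$
with $X_{ij}=0$ if $N_{ij}=0$. By (2.2), $X_{ij}/(\sigma\sqrt n)$ is the mean contrast of the layers shared by $i$ and $j$. Under Lemma 1(i),
$$X_{ij}=K_{ij}+b\kappa R_{ij}+O(b\log n/\sqrt L),\qquad K_{ij}:=a+b(h_i+h_j).\tag{A.1}$$

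Given $(x,W)$, draw a multigraph with independent multiplicities $D_{ij}\sim\mathrm{Bin}(N_{ij},d/n)$. Give each edge $e$ between $i$ and $j$ an independent mark
$$\zeta_e\sim\mathcal B\Big(q\Big(1+\frac{x_ix_jX_{ij}}{\sigma\sqrt n}\Big)\Big).$$
The number of such edges with mark $1$ is binomial, with $N_{ij}$ trials and the same mean as $S_{ij}$.

By Lemma 4, for $W$ as in Lemma 1(i), the true conditional law of $S$ has $\chi^2$-divergence at most $e^{Cb^4}$ from the law of these counts. By Cauchy–Schwarz, an event of vanishing probability for the counts also has vanishing probability for $S$. It thus suffices to prove (ii) for estimators that see $D$ and all the marks.

Set $B=qD/\sigma^2$, with zero diagonal. For $i\neq j$,
$$\mathbb E[B_{ij}\mid W]=\bar N_{ij}\le C,\qquad \operatorname{Var}(B_{ij}\mid W)\le \frac{Cn}{Ld},\qquad \mathbb E[B_{ij}^2\mid W]\le \frac{Cn}\ell.\tag{A.2}$$
Let $\nu$ be the law of $W$ given $D$. Note that $x$ is independent of $(W,D)$. Fix $\epsilon>0$, and then a small $\eta>0$.

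**Step 1: $D$ says almost nothing about $h$.** Lemma 5 bounds the mutual informations:
$$I(W;D)\le Cnd,\qquad I(\xi_i;D,W_{-i})\le Cd.\tag{A.3}$$

We use the two-copy argument of Diaconis and Freedman (1984). Let $\xi_i'$ be a conditionally independent copy of $\xi_i$ given $(D,W_{-i})$. For unconditionally independent copies, $\mathbb E\exp(c\langle\xi_i,\xi_i'\rangle^2/L)\le2$. The Donsker–Varadhan inequality and data processing then give
$$\mathbb E\langle\xi_i,\xi'_i\rangle^2\le CL\big(1+I(\xi_i;\xi_i')\big)\le CLd=o(L^2).$$
So the Gram matrix of $\mathbf 1,\xi_i,\xi_i'$, divided by $L$, tends to $I_3$ in probability.

The law of $D$ given $W$ is unchanged by permuting the layers. The law of $(\xi_i,\xi_i')$ is therefore invariant under a common permutation of coordinates, and we may permute $t$ uniformly at random. The combinatorial central limit theorem (Hoeffding, 1951) applies to the bounded arrays $\sqrt L\,t$ and $\lambda_1\xi_i+\lambda_2\xi_i'$. It yields
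$$(\langle t,\xi_i\rangle,\langle t,\xi_i'\rangle)\Rightarrow\mathcal N(0,I_2).$$

Choose an odd step function $\varphi$ with finitely many steps such that $|\varphi(s)|\le|s|$ and $\mathbb E(\varphi(G)-G)^2\le\eta^2$ for $G\sim\mathcal N(0,1)$. Let $\gamma$ be the law of $\varphi(G)$, and assume it charges every value of $\varphi$. Put $\bar h_i=\varphi(h_i)$. For each atom $s$ of $\gamma$, the last display gives
$$\mathbb E\,\mathbb P(\bar h_i=s\mid D,W_{-i})^2\to\gamma(s)^2 .$$
Hence the expected $\chi^2$-divergence of this conditional law from $\gamma$ tends to zero. The chain rule and convexity of relative entropy give
$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{\bar h\mid D}\,\|\,\gamma^{\otimes n}\big)\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathbb P_{\bar h_i\mid D,W_{-i}}\,\|\,\gamma\big)=o(n).\tag{A.4}$$

**Step 2: a good event.** Let $\delta\to0$ slowly. Call $(W,D)$ *good* if Lemma 1(i) holds and:

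1. $\|V^TV/n-I_2\|\le\delta$ and $\|h-\bar h\|\le2\eta\sqrt n$. (The matrix $V^TV$ does not depend on $x$.)
2. $\|B-\mathbf 1\mathbf 1^T\|\le Cn\sqrt{\log n/\ell}$ and $\|B\odot R\|\le\delta n/\sqrt d$.
3. The density of $\nu$ with respect to the prior is at most $e^{nd/\delta}$ at $W$. The density of $\mathbb P_{\bar h\mid D}$ with respect to $\gamma^{\otimes n}$ is at most $e^{\eta n}$ at $\bar h$.

These hold w.h.p. Condition 1 follows from the law of large numbers. Condition 3 follows from (A.3), (A.4) and Markov's inequality, because the positive part of a log-density has mean at most $\mathrm{KL}+1$.

For condition 2, split $B$ off the diagonal as $\mathbf 1\mathbf 1^T+(\bar N-\mathbf 1\mathbf 1^T)+(B-\bar N)$. Given $W$, apply the matrix Bernstein inequality to the Bernoulli trials that make up $D$. With (A.2) and Lemma 1(i), it gives w.h.p.
$$\|B-\bar N\|\le Cn\sqrt{\frac{\log n}{Ld}},\qquad \|(B-\bar N)\odot R\|\le \frac{Cn\log n}{\sqrt{Ld}} .$$
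The first bound in condition 2 now follows from Lemma 1(i). For the second, $\|R\|\le Cn/\sqrt\ell$ and $\mathbb E\|(\bar N-\mathbf 1\mathbf 1^T)\odot R\|_F^2\le Cn^2/L$. All three parts of $B\odot R$ thus have norm $o(n/\sqrt d)$ in probability.

**Step 3: two posterior samples.** Let $Q$ be the law of independent $\mathcal B(q)$ marks. Let $\mathcal L$ be the density of the marks given $(x,W,D)$ with respect to $Q$, and let $Z$ be its average over $(x,W)$ given $D$. Draw $(x',W')$ from the posterior given $(D,\zeta)$, and use primes for the quantities built from it.

Let $\mathbb E^\circ$ be the expectation under which $(x,W)$ and $(x',W')$ are independent draws given $D$ alone. Relative to $\mathbb E^\circ\mathbb E_Q$, the actual joint law has density $\mathcal L\mathcal L'/Z$. Also $\mathbb P(Z<1/n)\le1/n$.

Let $\mathcal G$ be the event that $(W,D)$ and $(W',D)$ are good and $|\langle x,x'\rangle|\ge\epsilon n$. Then
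$$\mathbb P(\mathcal G)\le \frac1n+n\,\mathbb E^\circ\big[1_{\mathcal G}\,\mathbb E_Q\mathcal L\mathcal L'\big].\tag{A.5}$$
With $y=x\odot x'$,
$$\mathbb E_Q\mathcal L\mathcal L'=\prod_{i<j}\Big(1+\frac{q\,y_iy_jX_{ij}X'_{ij}}{(1-q)\sigma^2n}\Big)^{D_{ij}}\le\exp\Big(\frac{\sum_{i,j}B_{ij}y_iy_jX_{ij}X'_{ij}}{2n(1-q)}\Big).$$

On $\mathcal G$, insert (A.1) in the last sum. Each of the following changes it by $o(n^2)$:

- dropping the remainders, since $\sum B_{ij}\le2n^2$ and $|X_{ij}|\le C\sqrt{\log n}$;
- dropping the cross terms $KR'$ and $RK'$, which are at most $Cn(\|B\odot R\|+\|B\odot R'\|)$;
- replacing $B$ by $\mathbf 1\mathbf 1^T$ in the $KK'$ term, since $K\odot K'$ is a sum of nine rank-one matrices with entries $O(\log n)$.

Moreover,
$$\sum_{i,j}y_iy_jK_{ij}K'_{ij}=\operatorname{tr}(V\Lambda V^TV'\Lambda V'^T)\le\mu^2\|V^TV'\|_F^2 .$$
Define $\Theta=n^{-1/2}[x\ \ x\odot\bar h]^TV'$ and $U=\sum_{i,j}B_{ij}y_iy_jR_{ij}R'_{ij}$. By condition 1, on $\mathcal G$ and for large $n$,
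$$\mathbb E_Q\mathcal L\mathcal L'\le\exp\big(\tfrac12\mu^2\|\Theta\|_F^2+C\eta n+C|U|/n\big),\tag{A.6}$$
where $C$ does not depend on $\eta$.

**Step 4: $U$ is negligible.** Fix $y$ and a good $(W',D)$. Then $U$ is a quadratic form in $\Xi$ with zero diagonal. Its matrix $\Psi$ is $(yy^T\odot B\odot R')\otimes\operatorname{diag}(t)$, so
$$\|\Psi\|_F^2\le\delta^2n^3/d,\qquad\|\Psi\|\le C\delta n/\sqrt{dL}.$$
If $W$ were drawn from the prior, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) would give
$$\mathbb P(|U|>\eta n^2)\le2\exp\Big(-c\min\Big\{\frac{\eta^2n^4}{\|\Psi\|_F^2},\frac{\eta n^2}{\|\Psi\|}\Big\}\Big)\le e^{-3nd/\delta},$$
since $\delta\to0$ and $L/d\to\infty$. By condition 3, the $\nu$-probability that $(W,D)$ is good and $|U|>\eta n^2$ is at most $e^{-2nd/\delta}$.

On $\mathcal G$, the right side of (A.6) is at most $e^{Cn\log n}$. As $d\ge(\log n)^3$, the event $|U|>\eta n^2$ contributes $o(1)$ to (A.5).

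**Conclusion.** On the rest of $\mathcal G$, condition 3 lets us replace $\bar h$ by an independent sample of $\gamma^{\otimes n}$, at the cost of a factor $e^{\eta n}$. Since $\gamma$ is symmetric, the $2n$ variables $x_i$ and $x_i\bar h_i$ are then independent. Their moment generating functions are at most $e^{s^2/2}$. So for good $(W',D)$ and every $2\times 2$ matrix $\Psi$,
$$\mathbb Ee^{\langle\Psi,\Theta\rangle}\le e^{(1+\delta)\|\Psi\|_F^2/2}.$$
Integrating against a Gaussian $\Psi$ gives $\mathbb Ee^{s\|\Theta\|_F^2/2}\le(1-s(1+\delta))^{-2}$ whenever $0\le s(1+\delta)<1$.

By assumption, $\mu^2\le1-c_1$ for some $c_1>0$ and large $n$. Take $s=1-c_1/2$ and use $\|\Theta\|_F^2\ge\epsilon^2n$ on $\mathcal G$:
$$\mathbb P(\mathcal G)\le o(1)+Cn\exp\big(C\eta n-c_1\epsilon^2n/4\big).$$
This tends to zero if $\eta$ is small. Both pairs are good w.h.p., so $\mathbb E\langle x,x'\rangle^2=o(n^2)$. Finally, every estimator satisfies
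$$\mathbb E\langle\hat x,x\rangle^2\le n\,\mathbb E\big\|\mathbb E[xx^T\mid D,\zeta]\big\|_F\le n\big(\mathbb E\langle x,x'\rangle^2\big)^{1/2}=o(n^2).\qquad\square$$

## B Proof of Proposition 1

Work on the events of Lemmas 1 and 2, and choose $\tau=C(1+\omega)$ with $\|Y-M\|\le\tau$. The case $a=b=0$ is trivial.

**Step 1.** We claim that for every $y\in\{\pm1\}^n$, with $r=r(y,x)$,
$$\|P_yMP_y\|\asymp|a|r+b\sqrt r.\tag{B.1}$$
Write $M=(xm^T+mx^T)/n$ with $m=\frac a2x+bu$. The left side lies between one and two times $\|P_yx\|\|P_ym\|/n$, and $\|P_yx\|^2=4r(1-r)n$. Also $\|P_ym\|$ is within $2b\sqrt n$ of $\frac{|a|}2\|P_yx\|$.

For some scalar $\lambda$, $(P_ym)_i=x_i(\frac a2+bh_i-\lambda x_iy_i)$. If $b>0$, its modulus is $b$ times the distance from $h_i$ to one of two fixed points. One of the three intervals in Lemma 1(iii) is at distance at least $1/2$ from both points. Hence $\|P_ym\|\ge cb\sqrt n$. Together these bounds give $\|P_ym\|\asymp(|a|\sqrt r+b)\sqrt n$, which proves (B.1).

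**Step 2.** We show that some listed vector has $|a|r+b\sqrt r\le C\tau$. The best rank-two approximation $\hat M$ of $Y$ has range in $\mathcal V$ and satisfies $\|\hat M-M\|\le2\tau$.

- If $b^2\ge|a|\tau$, let $u'=P_xu$. Then $Mu'=b(1+o(1))x$, so $\operatorname{sign}(\hat Mu')$ has $r\le C\tau^2/b^2$.
- If $b^2<|a|\tau$, then $\|\hat Mx-ax\|\le C(b+\tau)\sqrt n$. So $\operatorname{sign}(\hat Mx)$ has $r\le C\min\{1,(b^2+\tau^2)/a^2\}\le C\tau/|a|$.

In each case the claim follows.

**Conclusion.** For every $y$, the norms $\|P_yYP_y\|$ and $\|P_yMP_y\|$ differ by at most $\tau$. By Step 2 and (B.1), the output therefore has $\|P_yMP_y\|\le C\tau$. Apply (B.1) once more. $\square$

## C Proof of Theorem 2

Here $b=O(\sqrt{\log n})$, $a=O(\log n)$, $\omega=o(1)$ and $\sigma\sqrt n\ge\rho(\log n)^3$. We shall use
$$\Gamma=a\alpha+b^2=\alpha^2+b^2+b^2\alpha^2.\tag{C.1}$$

### C.1 Upper bound

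Fix $i$. Vectors are now indexed by $j\ne i$. Deleting a node changes $a$ and $b$ by a factor $1+O(1/n)$, which our error terms absorb.

Condition on $(x,W_{-i},S^{(i)})$. With probability $1-O(n^{-3})$, Lemmas 1 and 2 and Proposition 1 hold for $S^{(i)}$. The vector $y$ then has misclustering rate $r$ with $|a|r+b\sqrt r\le C$, and in particular $r=o(1)$.

The output is unchanged if $y$ is replaced by $-y$, so we orient $y$ to agree with $x$. The vector $y^0$ also has rate $o(1)$ with probability $1-O(n^{-3})$, so the factor $\langle y,y^0_{-i}\rangle$ only fixes a global sign. It remains to bound $\mathbb P(x_i\psi_i\le0)$.

**Step 1: $\hat f$ is close to $f$.** We have $\|M(y-x)\|\le C((|a|+b)r+b\sqrt r)\sqrt n$. Therefore
$$\|Y^{(i)}y-ax-bu\|\le C\sqrt n.$$
We compare the clipped vector with $bh$ in squared norm. Clipping is $1$-Lipschitz, so correctly labelled nodes contribute $O(n)$. The other nodes contribute $O(b^2\sqrt\Gamma\,rn)$. Clipping $bh$ itself contributes at most $b^2\sum_jh_j^4/\sqrt\Gamma$. Hence $\|z-bh\|^2\le Cn\sqrt\Gamma$.

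Let $\tilde f=y\odot(\alpha\mathbf 1+z)$. Its entries are at most $|\alpha|+2b\Gamma^{1/4}$ in modulus, and $\langle\tilde f,y\rangle=\alpha(n-1)$ because $z$ is centred. Thus
$$\|\tilde f-f\|\le C\big(\sqrt r\,|\alpha|+\Gamma^{1/4}\big)\sqrt n,\qquad \Big|\frac{\langle\tilde f,x\rangle}{n-1}-\alpha\Big|\le Cr\big(|\alpha|+b\Gamma^{1/4}\big).$$
By Lemma 1(iii), applying $P_{\mathbf 1}$ adds only negligible terms to these bounds. Since $b^2r\le C$,
$$\|\hat f-f\|=o(\sqrt{n\Gamma}),\qquad(1+b)\Big|\frac{\langle\hat f,x\rangle}n-\alpha\Big|=o(\sqrt\Gamma),\qquad\|\hat f\|_\infty\le C\Gamma.\tag{C.2}$$

**Step 2: the conditional mean of $\psi_i$.** Apply the decomposition of Lemma 2 to the vector $\mathbf 1$. As $\hat f\perp\mathbf 1$,
$$\frac{\langle\bar s,\hat f\rangle}{\sigma\sqrt n}=\rho\kappa\sqrt{p/n}\,\langle g,\hat f\rangle+O(\sqrt\Gamma).$$
This cancels the $g_j$ term of (2.1)–(2.2). The constant term and the $g_i$ term vanish because $\hat f\perp\mathbf 1$. When Lemma 1(i) holds, the factor $\bar N_{ij}$ multiplying $a$ can be replaced by $1$ at a cost $o(\sqrt\Gamma)$. We obtain
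$$x_i\,\mathbb E[\psi_i\mid\xi_i]=\frac{\langle\hat f,ax+bu\rangle}n+\frac{b\langle\hat f,x\rangle}n\,h_i+\langle\xi_i,\mathbf e\rangle+O(\sqrt\Gamma),$$
where
$$\mathbf e=x_i\rho\kappa^2\sqrt{\frac p{nL}}\;\Xi_{-i}^T\hat f+\frac{b\kappa}n\,t\odot\Xi_{-i}^T(\hat f\odot x).$$
Lemma 1(ii) gives $\|\mathbf e\|\le C\sqrt\Gamma(\sqrt{np}+b)/\sqrt\ell=o(\sqrt\Gamma)$. By (C.1) and (C.2),
$$x_i\,\mathbb E[\psi_i\mid\xi_i]=\Gamma+\langle\xi_i,b\alpha t+\mathbf e'\rangle+o(\Gamma),$$
where $\mathbf e'$ does not depend on $\xi_i$ and $\|\mathbf e'\|=o(\sqrt\Gamma)$.

**Conclusion.** Given $(x,W)$, each $S_{ij}$ is a sum of independent Bernoulli variables. Its centred log-moment generating function is at most $\mathbb E[S_{ij}\mid x,W](e^s-1-s)$. Under Lemma 1(i), $\mathbb E[S_{ij}\mid x,W]=(1+o(1))\sigma^2$. As $\|\hat f\|_\infty=o(\sigma\sqrt n)$,
$$\mathbb E[e^{-x_i\psi_i}\mid\xi_i]\le\exp\big(-\Gamma-\langle\xi_i,b\alpha t+\mathbf e'\rangle+\tfrac12(\alpha^2+b^2)+o(\Gamma)\big).$$
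The log-moment generating function of $\xi_{il}$ is $s^2/2+O(|s|^3)$ and has a bounded second derivative. So
$$\log\mathbb Ee^{-\langle\xi_i,b\alpha t+\mathbf e'\rangle}\le\tfrac12b^2\alpha^2+o(1)+C\|\mathbf e'\|\big(b|\alpha|+\|\mathbf e'\|\big).$$
By (C.1), $\mathbb P(x_i\psi_i\le0)\le e^{-\Gamma/2+o(\Gamma)}+O(n^{-3})$. This proves the bound in (i), and exact recovery follows from $\mathbb P(r>0)\le n\,\mathbb Er$.

### C.2 Lower bound

**Step 1: reduction to one node.** Given an estimator, guess $x_i$ by $\hat x_i\operatorname{sign}\langle\hat x_{-i},x_{-i}\rangle$. The fraction of wrong guesses equals $r(\hat x,x)$ when $r\le1/4$, so it is always at most $4r$. By symmetry, it suffices to bound below the error of any test for $x_n$ that sees $x_{-n}$, $W_{-n}$ and row $n$ of $S$. The other entries of $S$ are then independent noise.

By Lemma 4 and Chebyshev's inequality, the true law of $(x,W,\text{row }n)$ has density at least $1/2$ with respect to its binomial version, outside an event of probability $O((\log n)^2/n)$. This is negligible when $\Gamma\le(2-\epsilon)\log n$. We may therefore use the marked model of Appendix A.2.

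The test is given $\mathcal F=(x_{-n},W_{-n},(D_{nj})_j)$ and the marks of the edges at node $n$. Now let $\nu$ be the law of the last row $w_n$ of $W$ given $\mathcal F$. The label $x_n$ is independent of $(w_n,\mathcal F)$.

**Step 2: masks that make the node ambiguous.** Put
$$h_*=-b\alpha,\qquad\beta^2=\alpha^2+b^2,\qquad\phi_j=\alpha+bh_j\quad(j<n).$$
Then $a+bh_*=\alpha$ and $h_*^2+\beta^2=\Gamma$. Let $\langle y,y'\rangle_B=n^{-1}\sum_{j<n}B_{nj}y_jy'_j$. Write $X^w$ and $R^w$ for row $n$ of $X$ and $R$ when $w_n=w$.

Choose $\delta\to0$ so slowly that $\delta\ge1/\log\log n$, $\log(1/\delta)=o(\Gamma)$ and $d/\ell=o(\delta^7)$. Let $\mathcal A=\mathcal A(\mathcal F)$ be the set of $w$ such that:

- (a) $\|X^w\|_\infty+\|\phi\|_\infty\le C\log n$ and $\|X^w-\phi-b\kappa R^w\|_\infty\le2b\delta$;
- (b) the Gram matrix of $\mathbf 1,h_{-n},R^w$ for $\langle\cdot,\cdot\rangle_B$ is within $\delta$ of $I_3$;
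- (c) the vector $c^w$ with entries $c^w_l=t_l\langle R^w,(\xi_{jl})_{j<n}\rangle_B$ satisfies $\|c^w\|^2\le1/(\delta\ell)$;
- (d) $\nu(w)\le e^{\delta^4\ell}\,\mathbb P(w_n=w)$.

We claim that
$$\mathbb E\,\nu(\mathcal A)=\mathbb P(w_n\in\mathcal A)\ge e^{-h_*^2/2-o(\Gamma)}.\tag{C.3}$$

Let $\mathcal W$ be the event
$$|h_n-h_*|\le\delta,\qquad|g_n|\le1/\delta,\qquad\Big|\sum_lt_l^2\xi_{nl}\Big|\le\delta^2.$$
Tilt the law of $w_n$ by $e^{h_*h_n}$. The $\xi_{nl}$ stay independent, with means $h_*t_l+O(h_*^2/L)$ and variances $1+o(1)$. By the Berry–Esseen and Chebyshev inequalities, $\mathcal W$ has tilted probability at least $c\delta$. Since $\log\mathbb Ee^{h_*h_n}=h_*^2/2+o(1)$,
$$\mathbb P(\mathcal W)\ge c\delta\, e^{-h_*^2/2-|h_*|\delta}\ge n^{-1-o(1)}.$$
It thus suffices to check (a)–(d) w.h.p. given $\mathcal W$. Events of unconditional probability $O(n^{-3})$ can be ignored.

Condition (a) follows from Lemma 1(i) and (A.1).

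For (b) and (c), fix $w_n\in\mathcal W$. The pairs $(\xi_j,B_{nj})$ are then i.i.d. Because $\xi_{nl}^2-1$ is a constant multiple of $\xi_{nl}$, the second moment matrix of $(1,h_j,R_{nj})$ is $I_3+O(\delta^2)$. By (2.1) and (A.2), weighting by $B_{nj}$ changes it by $O(1/(\delta\sqrt L))$. The entries of the empirical Gram matrix have variance $O(1/\ell)$. This gives (b).

By Bessel's inequality, $\|\mathbb E[\bar N_{nj}R_{nj}\xi_j\mid w_n]\|\le C$. With (A.2) and $\|\xi_j\|^2\le CL$,
$$\mathbb E\big[\|c^{w_n}\|^2\mid w_n\big]\le\frac CL\Big(1+\frac1n\cdot\frac n\ell\cdot L\Big)\le\frac C\ell.$$
Markov's inequality gives (c).

For (d), write $\nu(w_n)/\mathbb P(w_n)=F_1/F_0$. Here $F_1$ and $F_0$ are the densities of $(D_{nj})_j$ given $W$ and given $W_{-n}$, with respect to the product of the Poisson laws in Lemma 5. We have $\mathbb P(F_0<n^{-3})\le n^{-3}$. On $\mathcal W$, Lemma 5 gives $\mathbb E[\log^+F_1\mid w_n]\le Cd/\delta^2$, so $\log F_1\le d/\delta^3$ w.h.p. Since $d/\delta^3+3\log n\le\delta^4\ell$, condition (d) follows. This proves (C.3).

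**Step 3: moments of the likelihoods.** Fix $\mathcal F$ with $\nu(\mathcal A)\ge n^{-2}$; all estimates below are uniform in such $\mathcal F$. By (a) and (b), for $w,w'\in\mathcal A$,
$$\|\phi\|_B^2=\beta^2+o(\Gamma),\qquad\langle X^w,\phi\rangle_B=\beta^2+o(\Gamma),$$
$$\langle X^w,X^{w'}\rangle_B=\beta^2+b^2\kappa^2\langle R^w,R^{w'}\rangle_B+o(\Gamma),\qquad|\langle R^w,R^{w'}\rangle_B|\le2.$$
Now $\langle R^w,R^{w'}\rangle_B=\langle\xi(w),c^{w'}\rangle$, where $\xi(w)$ is the standardized version of $w$. Draw $w,w'$ independently from $\nu(\cdot\mid\mathcal A)$. By (c), (d) and Hoeffding's inequality,
$$\mathbb P\big(|\langle R^w,R^{w'}\rangle_B|>\delta\big)\le2n^2e^{\delta^4\ell-c\delta^3\ell}\le e^{-(\log n)^2}.\tag{C.4}$$

For an edge $e$ joining $n$ to $j(e)$, set
$$\chi_e=\frac{x_{j(e)}(\zeta_e-q)}{(1-q)\sigma\sqrt n}.$$
When $x_n=\pm1$ and $w_n=w$, the marks have $Q$-density $\mathcal L^w_\pm=\prod_e(1\pm X^w_{j(e)}\chi_e)$. Let $Z_\pm$ be its average over $w\sim\nu(\cdot\mid\mathcal A)$, and let $T=\sum_e\phi_{j(e)}\chi_e$.

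Take at most three masks $w^k\in\mathcal A$, signs $s_k$, and $|\lambda|\le1$. Expanding the factor of each edge to second order gives
$$(1-q)\log\mathbb E_Q\Big[e^{\lambda T}\prod_k\mathcal L_{s_k}^{w^k}\Big]=\frac{\lambda^2}2\|\phi\|_B^2+\lambda\sum_ks_k\langle\phi,X^{w^k}\rangle_B+\sum_{k<k'}s_ks_{k'}\langle X^{w^k},X^{w^{k'}}\rangle_B+O(1).$$
Indeed, there are at most $2n\sigma^2/q$ edges by (b), and each has remainder $O(q(\log n)^3/(\sigma\sqrt n)^3)$ by (a).

Average over the masks. By (C.4), the exceptional pairs contribute at most $3e^{C\Gamma-(\log n)^2}$, which is negligible. So for nonnegative integers with $k+m\le3$,
$$\mathbb E_Q\big[Z_+^kZ_-^me^{\lambda T}\big]=\exp\Big(\frac{\beta^2}2\big[(k-m+\lambda)^2-k-m\big]+o(\Gamma)\Big).\tag{C.5}$$

**Conclusion.** Fix $\eta\in(0,1)$ and let $\mathcal T=\{|T|\le\eta\Gamma\}$. Apply (C.5) with $k=m=1$ and $\lambda=0,\pm\eta$. Since $\beta^2\le\Gamma$, Chernoff's bound shows that $\mathcal T^c$ contributes a vanishing fraction of $\mathbb E_Q[Z_+Z_-]$. Hence
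$$\mathbb E_Q[Z_+Z_-1_{\mathcal T}]=e^{-\beta^2+o(\Gamma)}.$$
Again by (C.5),
$$\mathbb E_Q[Z_+Z_-\max(Z_+,Z_-)1_{\mathcal T}]\le e^{\eta\Gamma}\,\mathbb E_Q[Z_+^2Z_-e^{-T}+Z_+Z_-^2e^T]=e^{\eta\Gamma-3\beta^2/2+o(\Gamma)}.$$
By Cauchy–Schwarz, $\mathbb E_Q\min(Z_+,Z_-)$ is at least the square of the first quantity divided by the second. This ratio is at least $e^{-\beta^2/2-\eta\Gamma-o(\Gamma)}$.

Given $\mathcal F$ and $x_n=\pm1$, the marks have density at least $\nu(\mathcal A)Z_\pm$. By (C.3), every test therefore errs with probability at least
$$\tfrac12\big(\mathbb E\,\nu(\mathcal A)-n^{-2}\big)\,e^{-\beta^2/2-\eta\Gamma-o(\Gamma)}\ge e^{-\Gamma/2-\eta\Gamma-o(\Gamma)}.$$
Since $\eta$ is arbitrary, (ii) follows. $\square$

## D Auxiliary Lemmas

**Lemma 1.** *Under (H1), the following hold with probability $1-O(n^{-3})$.*

*(i) All of $|g_i|,|h_i|,|R_{ij}|,|R^0_{ij}|$ are at most $C\sqrt{\log n}$. Hence $|\bar N_{ij}-1|\le C\sqrt{\log n/L}$ for $i\neq j$.*

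*(ii) $\|\Xi\|^2\le C(n+L)$ and $\|R\|+\|R^0\|\le Cn/\sqrt\ell$.*

*(iii) The Gram matrix of $\mathbf 1,x,u$ is $nI_3+O(\sqrt{n\log n})$, and $\sum_ih_i^4\le Cn$. Each of the intervals $[-3,-2]$, $[-\frac12,\frac12]$ and $[2,3]$ contains at least $cn$ of the $h_i$.*

*Proof.* Part (i) is Hoeffding's inequality with a union bound.

For (ii), fix a unit vector $y$. The variables $(\Xi^Ty)_l$ are independent and sub-Gaussian with variance one. By Bernstein's inequality,
$$\Big|\sum_lt_l\big((\Xi^Ty)_l^2-1\big)\Big|\le C(\sqrt n+n\|t\|_\infty)$$
with probability $1-2e^{-4n}$. A $1/4$-net of size $9^n$ bounds the norm of the centred matrix $\Xi\operatorname{diag}(t)\Xi^T$. Removing its diagonal at most doubles the norm. The same argument with $\mathbf 1/\sqrt L$ in place of $t$ bounds $R^0$ and $\Xi$.

For (iii), the $h_i$ are i.i.d., sub-Gaussian and asymptotically standard normal. Use the inequalities of Bernstein, Rosenthal and Hoeffding, respectively. $\square$

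**Lemma 2.** *Under (H1), let $H=(S-\mathbb E[S\mid x,W])/(\sigma\sqrt n)$. With probability $1-O(n^{-3})$,*
$$Y_0=\rho\kappa\sqrt{p/n}\,(g\mathbf 1^T+\mathbf 1g^T)+M+H+E,$$
*where $\|H\|\le C$ and $\|E\|+\|M\mathbf 1\|/\sqrt n\le C\omega$. Consequently $\|Y-M\|\le C(1+\omega)$.*

*Proof.* By (2.1) and (2.2), $E$ is the sum of diagonal corrections and of the off-diagonal parts of
$$\rho\kappa^2\sqrt{p/n}\,R^0,\qquad\frac an\,xx^T\odot(\bar N-\mathbf 1\mathbf 1^T),\qquad\frac{b\kappa}n\,xx^T\odot R.$$
Lemma 1 bounds each of these by $C\omega$, and also bounds $M\mathbf 1$. The entries of $H$ have conditional variance at most $C/n$. A Gaussian matrix with such variances has norm at most $C$ with probability $1-O(n^{-3})$, and Lemma 3 transfers this to $H$. Finally, $P_{\mathbf 1}$ annihilates the term containing $g$. $\square$

**Lemma 3.** *(i) Let $Z=Z_0+\sum_kZ_k$ be an $n\times n$ symmetric matrix, where $Z_0$ is deterministic and the $Z_k$ are independent and centred with $\|Z_k\|\le\varrho$. Put*
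$$s^2=\|\mathbb E(Z-Z_0)^2\|,\qquad s_*^2=\sup_{\|y\|=\|y'\|=1}\mathbb E\langle y,(Z-Z_0)y'\rangle^2 .$$
*With probability at least $1-ne^{-\lambda}$, the spectrum of $Z$ is within Hausdorff distance*
$$C\big(s_*\lambda^{1/2}+\varrho^{1/3}s^{2/3}\lambda^{2/3}+\varrho\lambda\big)$$
*of the spectrum of a Gaussian matrix with the same mean and covariance.*

*(ii) Let $G$ be a GOE matrix with off-diagonal variance $1/n$. Let $Z_0$ be deterministic and symmetric, with bounded rank and norm, and with largest eigenvalue tending to $\mu>1$. Then the largest eigenvalue of $Z_0+G$ tends to $\mu+1/\mu$ in probability.*

*Proof.* Part (i) is the spectrum universality theorem of Brailovskaya and van Handel (2024). For (ii), see Benaych-Georges and Nadakuditi (2011). $\square$

We apply (i) given $(x,W)$, with one summand for each pair of nodes and each layer. Then $\varrho\le1/(\sigma\sqrt n)\le C(\log n)^{-3}$, $s\le C$ and $s_*\le C/\sqrt n$. With $\lambda=4\log n$, the distance is $o(1)$.

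**Lemma 4.** *Assume (H1) and $\Gamma=O(\log n)$, and fix $(x,W)$ satisfying Lemma 1(i). The law of $S_{ij}$ has $\chi^2$-divergence at most $Cb^4/n^2$ from the binomial law with $N_{ij}$ trials and the same mean.*

*Proof.* We use the Krawtchouk expansion, as in Roos (2000). Write $N=N_{ij}$, and write the success probabilities as $\pi+\delta_l$ with $\sum_l\delta_l=0$. Then $\pi=(1+o(1))p$ and $|\delta_l|\le\Delta:=Cpv$.

Permute the $N$ trials uniformly at random. Expand their density in the orthonormal product basis of $\mathcal B(\pi)^{\otimes N}$. This bounds the divergence by
$$\sum_{k\ge2}\frac{e_k^2}{\binom Nk\,(\pi(1-\pi))^k},$$
where $e_k$ is the coefficient of $z^k$ in $\prod_l(1+z\delta_l)$.

Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, this product has modulus at most $\exp(|z|^2N\Delta^2/2)$. Cauchy's estimate gives $e_k^2\le(eN\Delta^2/k)^k$. As $\binom Nk\ge(N/k)^k$, the $k$-th term is at most $(C\Delta^2/p)^k\le(Cb^2/n)^k$. Summing over $k\ge2$ proves the lemma. $\square$

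**Lemma 5.** *In the marked model,*
$$\mathbb E\Big[\mathrm{KL}\big(\mathrm{Bin}(N_{ij},d/n)\,\|\,\mathrm{Poi}(\rho^2Ld/n)\big)\,\Big|\,\xi_i\Big]\le C(1+g_i^2)\,\frac dn.$$

*Proof.* The density of $\mathrm{Bin}(N,\pi)$ with respect to $\mathrm{Poi}(N\pi)$ is at most $1/(1-\pi)$ (Dümbgen and Wellner, 2020). The log-ratio of two Poisson laws is affine, so
$$\mathrm{KL}\big(\mathrm{Bin}(N,\pi)\,\|\,\mathrm{Poi}(\lambda)\big)\le-\log(1-\pi)+(N\pi-\lambda)^2/\lambda .$$
Here this is at most $C(d/n)\big(1+L(\bar N_{ij}-1)^2\big)$. Take the conditional expectation and use (2.1). $\square$
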